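\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Wnn}{W_{\mathrm{nn}}}
\newcommand{\Wec}{W_{\mathrm{nn,EC}}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On the Capacity Gap of Nanopore Channels\\ With General Memoryless Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noisy nanopore channel (NNC), which repeats each $\tau$-mer of a $q$-ary sequence an i.i.d.\ positive number of times, with finite mean, and sends the copies through a discrete memoryless channel $W$. Rameshwar and Weinberger (2025) argued that its normalized capacity $C$ tends to $1$ as $\tau$ grows when $W$ is an erasure channel, and asked about other kinds of noise. We bound the gap $1-C$, uniformly in $\tau$, by a single-letter parameter $\Delta$ of $W$. For every $W$ with $\Delta\geq2$, the gap is $O((\ln\Delta)^2/\Delta)$; in the worst case, this is tight up to the logarithmic factor. For every translation-symmetric $W$, the gap is $O(e^{-\Delta/6})$; if also $q$ is prime, it is exponentially small in the capacity of $W$. Finally, for a fixed erasure probability $\epsilon\in(0,1)$ and a non-constant number of copies $K$, we find the exact order of the gap. With $\beta=\E[\epsilon^K]$, it is $\beta^\tau$, $\tau q^{-\tau}$, or $q^{-\tau}$, according as $\beta$ is above, at, or below $1/q$.
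\end{abstract}

\section{Introduction}
A nanopore sequencer reads a DNA strand by sampling an electric current while the strand moves through a pore. Each sample is a noisy function of several adjacent bases, and the reader does not know when the strand advances. Both effects limit the amount of data that can be retrieved from DNA in this way. Mao, Diggavi, and Kannan \cite{mao} gave capacity bounds for a model with deletions, and observed numerically that a longer pore protects against these errors. McBain, Viterbo, and Saunderson \cite{mvs} studied the \emph{noisy nanopore channel} (NNC), in which every window of $\tau$ bases, or $\tau$-mer, is read a random number $K$ of times through a memoryless channel $W$. A coding theorem for Markov inputs appears in \cite{msv}. More recently, McBain and Viterbo \cite{mv} decomposed the information rate for geometric $K$ and Gaussian noise, and derived lower bounds that can be evaluated for commercial pores.

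The work closest to ours is that of Rameshwar and Weinberger \cite{rw}. Let the alphabet have $q$ bases, and normalize rates so that the largest possible rate is $1$. For an erasure channel $W$ with erasure probability $\epsilon$, their long-memory theorem \cite[Thm.~V.1]{rw} states that
\begin{equation}\label{eq:rw}
C\geq C_\tau^{\text{no-loop}}-O(\tau\epsilon^\tau),
\end{equation}
and hence that $C\to1$ as $\tau\to\infty$. Here $C_\tau^{\text{no-loop}}$ is the growth rate of the sequences without $\tau+1$ equal consecutive bases. Their bound for general noise \cite[Thm.~IV.1]{rw} subtracts the entropy of $K$, so it stays away from $1$ for any fixed non-constant $K$. They left the extension of the long-memory theorem to general noise as an open problem.

In this paper, we give such an extension for discrete memoryless channels (DMCs) $W$ and all duplication laws of finite mean. We introduce the \emph{separation} $\Delta(W)$, which sums, over the coordinates of a $\tau$-mer, how well one output distinguishes two values of a base when the earlier bases are known. We first show that the \emph{capacity gap} $1-C$ is $O((\ln\Delta)^2/\Delta)$ for every DMC with $\Delta\geq2$. If $K$ takes both of the values $1$ and $2$, some channels have a gap of order at least $1/\Delta$.

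Our main result is that for translation-symmetric noise the gap is $O(e^{-\Delta/6})$, with a constant that depends only on $q$ and $\E[K]$. This gives an exponentially small gap in $\tau$ for $\tau$-mer substitutions of any fixed probability below $1$, and for independent noise on the bases with any fixed transition matrix of rank $q$. For prime $q$, it determines exactly which sequences of symmetric channels allow rates tending to $1$ under every level of additional erasures: those whose own capacity tends to infinity, however slowly.

We then return to erasures and determine the gap up to a constant factor, with a converse that holds for all input distributions. For non-constant $K$, the gap is of smaller order than \eqref{eq:rw} guarantees when $\epsilon\geq1/q$, and exponentially smaller when $\epsilon>1/q$. For $\epsilon<1/q$, the converse shows that the order in \eqref{eq:rw} is right for such $K$, but that the inequality itself fails for some parameters. Our proofs do not use \eqref{eq:rw}, and they confirm the limit $C\to1$. All of our results concern information rates; we make no claim about decoding complexity.

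\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $x_i^j=(x_i,\ldots,x_j)$, $x^j=x_1^j$, and $a^+=\max\{a,0\}$. Juxtaposition of words denotes concatenation, and $0^j$ is the all-zeros word. A \emph{run} of a word is a maximal interval of equal symbols. Entropies and mutual informations are in nats. The Bhattacharyya coefficient is $\BC(P,Q)=\sum_y\sqrt{P(y)Q(y)}$.

We use two standard estimates. First, let $V_1,\ldots,V_k$ be non-negative integer random variables with $\sum_i\E[V_i]\leq x$. The geometric law maximizes entropy for a given mean, so concavity gives
\begin{equation}\label{eq:counts}
H(V_1,\ldots,V_k)\leq x\big(1+\ln(1+k/x)\big).
\end{equation}
Second, if a $q$-ary random variable $B$ can be estimated from $Z$ with error probability at most $x\leq1$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
H(B\mid Z)\leq x\ln(eq/x).
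\end{equation}

\subsection{Channel Model}
We use the model of \cite{rw}. Let $\X$ be an alphabet of size $q\geq2$, and let $n=m+\tau-1$. A sequence of bases $B^n\in\X^n$ defines the $\tau$-mers $S_p=B_p^{p+\tau-1}$ at the \emph{positions} $p\in[m]$. The $\tau$-mer $S_p$ is repeated $K_p$ times. The $K_p$ are independent of the input, and are i.i.d.\ copies of a positive integer random variable $K\sim P_K$. Throughout, we assume that
\[
\mu:=\E[K]<\infty .
\]
This produces $T_m=\sum_pK_p$ \emph{samples}. We write $J_t$ for the position from which sample $t$ originates. Each sample passes through a DMC $W$ from $\X^\tau$ to a finite set $\Y$, so that $Y_t\sim W(\cdot|S_{J_t})$. We omit from $\Y$ the symbols that never occur. The receiver sees only $\bY=(Y_1,\ldots,Y_{T_m})$. The resulting channel is denoted by $\Wnn$.

\subsection{Channel Capacity}
As in \cite{rw}, the quantity of interest is
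\[
C(\Wnn)=\sup\lim_{m\to\infty}\frac{I(B^n;\bY)}{m\ln q},
\]
where the supremum is over the inputs for which $(S_p)$ is a stationary ergodic Markov chain. We refer to \cite[Thm.~4]{msv} for its operational meaning. The capacity $C(W)$ of the DMC is also normalized by $\ln q$. Independent uniform bases are an admissible input, and for them,
\begin{equation}\label{eq:gap}
\big(1-C(\Wnn)\big)\ln q\leq\limsup_{m\to\infty}\frac1mH(B^n\mid\bY).
\end{equation}
All of our achievability proofs use this input, and all of our converses hold for arbitrary distributions of $B^n$. The results are therefore unchanged if the Markov restriction is dropped. We also recall from \cite[Thm.~IV.2]{rw} the bound
\begin{equation}\label{eq:upper}
C(\Wnn)\leq\mu\,C(W),
\end{equation}
which follows by revealing $K^m$ to the receiver.

\subsection{Organization of the Paper}
Section~\ref{sec:general} defines the separation and treats arbitrary noise. Section~\ref{sec:sym} contains the exponential bound for symmetric noise. Section~\ref{sec:erasure} treats erasures and develops a converse technique. The Appendix applies the same technique to show that the bound for arbitrary noise is nearly tight.

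\section{Achievable Rates Over NNCs With Arbitrary Noise}\label{sec:general}
For a word $u$ of length at most $\tau$, let $\mathcal P_u$ be the convex hull of the distributions $W(\cdot|s)$ for which $s$ begins with $u$. For $j\in[\tau]$ and distinct $a,b\in\X$, put
\[
\delta_j(a,b)=\min_{u\in\X^{j-1}}\ \min_{P\in\mathcal P_{ua},\,Q\in\mathcal P_{ub}}\big(1-\BC(P,Q)\big).
\]
The \emph{separation} of $W$ is
\[
\Delta=\Delta(W)=\min_{a\neq b}\sum_{j=1}^\tau\delta_j(a,b).
\]
It involves a single use of $W$ and does not depend on $P_K$.

\begin{theorem}\label{thm:general}
There is a constant $A$, depending only on $q$ and $\mu$, such that for every $\tau$ and every DMC $W$ with $\Delta\geq2$,
\[
C(\Wnn)\geq1-A\,\frac{(\ln\Delta)^2}{\Delta}.
\]
\end{theorem}

\begin{example}[Erasures]\label{ex:erasure}
The channel $\mathrm{EC}(\epsilon)$ replaces a $\tau$-mer by the symbol $?$ with probability $\epsilon$, and otherwise leaves it intact. Here $\delta_j(a,b)=1-\epsilon$, so $\Delta=(1-\epsilon)\tau$.
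\end{example}

\begin{example}[Independent noise on the bases]\label{ex:product}
Let $W$ apply a fixed DMC $w$ independently to each base of the $\tau$-mer. Retaining only the $j$th output symbol shows that $\delta_j(a,b)\geq1-\BC(w(\cdot|a),w(\cdot|b))$. Hence $C(\Wnn)\to1$ as $\tau\to\infty$ whenever the rows of $w$ are distinct. This condition is also necessary, since two equal rows force $C(\Wnn)\leq\log_q(q-1)$.
\end{example}

The following proposition, proved in the Appendix, shows that the power of $\Delta$ in Theorem~\ref{thm:general} cannot be improved.

\begin{proposition}\label{prop:tight}
Suppose that $P_K(1)P_K(2)>0$. There is a constant $c=c(q,P_K)>0$ such that, for all large $\tau$, some deterministic channel $W$ has $\Delta\geq\tau-\log_q\tau-2$ and $C(\Wnn)\leq1-c/\tau$.
\end{proposition}

To prove Theorem~\ref{thm:general}, we reveal the positions of a few samples and pay for the entropy of this information. Side information of a similar kind is common in bounds for deletion channels; see, e.g., \cite{fd}. We also need tests between convex sets of distributions. These go back to Le Cam and Birg\'e, and the form below is that of \cite{gjn}.

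\begin{lemma}\label{lem:test}
For $u\in\X^{j-1}$ and $a\neq b$, there are positive functions $\phi_{u,a,b}=1/\phi_{u,b,a}$ on $\Y$ such that $\E_P[\phi_{u,a,b}]\leq1-\delta_j(a,b)/2$ for all $P\in\mathcal P_{ua}$.
\end{lemma}
\begin{proof}
If $\delta_j(a,b)=0$, take the constant $1$. Otherwise, consider $\frac12(\E_P[e^{f}]+\E_Q[e^{-f}])$. This continuous function is convex in $f\in\mathbb R^{\Y}$ and affine in $(P,Q)$, which ranges over the compact convex set $\mathcal P_{ua}\times\mathcal P_{ub}$. By the minimax theorem \cite{sion}, the infimum over $f$ and the maximum over $(P,Q)$ commute. For fixed $(P,Q)$, the infimum equals $\BC(P,Q)\leq1-\delta_j(a,b)$. So, for some $f$, the average of $\max_P\E_P[e^f]$ and $\max_Q\E_Q[e^{-f}]$ is at most $1-\delta_j(a,b)/2$. Adding a constant to $f$ makes both maxima equal to their geometric mean. Take $\phi_{u,a,b}=e^f$ and $\phi_{u,b,a}=e^{-f}$.
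\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By enlarging $A$, we may assume that $\Delta\geq q$. Select each sample independently with probability $\theta=2(\ln\Delta)/\Delta<1$. The selection uses a sequence of coins indexed by $t$ and independent of everything else, so conditioning on the coins does not change $H(B^n\mid\bY)$. Let $V_p$ be the number of selected samples at position $p$. The coins and $V^m$ determine the position of every selected sample. By \eqref{eq:counts},
\[
H(V^m)\leq m\theta\mu\big(1+\ln(1+1/\theta)\big).
\]

Fix $\tau\leq i\leq m$. From $\bY$, $V^m$, $B^{i-1}$, and the coins, we can compute
\[
\Phi_{a,b}=\prod_t\phi_{B_{J_t}^{i-1},a,b}(Y_t),
\]
where $t$ ranges over the selected samples with $i-\tau<J_t\leq i$. At most one $a$ has $\Phi_{a,b}<1$ for all $b\neq a$. If it exists, it is our estimate of $B_i$.

Condition on $B^n$ and $K^m$, with $B_i=a$. The samples contribute independent factors to $\Phi_{a,b}$, an unselected sample contributing $1$. A sample at position $i-j+1$ contributes a factor of mean at most $1-\theta\delta_j(a,b)/2$. Every position has a sample, so $\E[\Phi_{a,b}]\leq e^{-\theta\Delta/2}=1/\Delta$. By Markov's inequality, the estimate fails with probability at most $q/\Delta$. The chain rule and \eqref{eq:fano} now give
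\[
H(B^n\mid\bY)\leq H(V^m)+m\,\frac q\Delta\ln(e\Delta)+2\tau\ln q,
\]
where the last term covers the bases with $i<\tau$ or $i>m$. The theorem follows from \eqref{eq:gap}.
\end{proof}

\section{An Exponentially Small Gap for Symmetric Noise}\label{sec:sym}
In this section, $\X$ is an abelian group. We call $W$ \emph{(translation-)symmetric} if the group $\X^\tau$ acts on $\Y$ in such a way that
\[
W(z\cdot y\mid s+z)=W(y\mid s)\qquad\text{for all }s,z\in\X^\tau,\ y\in\Y.
\]
This class contains every additive noise channel on $\X^\tau$, with any dependence among the coordinates of the noise. It also contains every channel that erases a random, input-independent set of coordinates. Our main result is the following.

\begin{theorem}\label{thm:sym}
There is a constant $A$, depending only on $q$ and $\mu$, such that for every $\tau$ and every symmetric DMC $W$,
\[
C(\Wnn)\geq1-A\,e^{-\Delta(W)/6}.
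\]
If, in addition, $q$ is prime, then $\Delta(W)\geq c_q\,C(W)\ln q$, where $c_q=(1-\cos(2\pi/q))/(8q)$. In that case,
\[
C(\Wnn)\geq1-A\,q^{-c_qC(W)/6}.
\]
\end{theorem}

\begin{remark}
No bound for this class can decay faster than exponentially in $\Delta$. For $\mathrm{EC}(\epsilon)$ with $\epsilon\geq1/2$, inequality \eqref{eq:cover} below and Jensen's inequality show that the gap is at least $\epsilon^{\mu\tau}\geq e^{-2\mu\Delta}$. Also, the bound in terms of $C(W)$ needs $q$ to be prime. A channel that reveals the bases modulo a non-trivial proper subgroup has $C(W)$ linear in $\tau$, while the gap stays bounded away from $0$.
\end{remark}

The limit statement of \cite[Thm.~V.1]{rw} is, for prime $q$, the case of the next corollary in which every $W_\tau$ is noiseless.

\begin{corollary}\label{cor:iff}
Fix $P_K$ and a prime $q$, and let $W_\tau$ be a symmetric DMC on $\X^\tau$ for each $\tau$. The following are equivalent:
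\begin{enumerate}
\item $C(W_\tau)\to\infty$;
\item for every $\epsilon\in[0,1)$, the NNC whose noise is $W_\tau$, followed by an erasure with probability $\epsilon$, has capacity tending to $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The combined noise is symmetric and has capacity $(1-\epsilon)C(W_\tau)$. So the first statement implies the second by Theorem~\ref{thm:sym}. If $C(W_\tau)$ is bounded along a subsequence, then \eqref{eq:upper} contradicts the second statement for $\epsilon$ close to $1$.
\end{proof}

\begin{example}[Substitutions of $\tau$-mers]
Let $W$ replace its input, with a fixed probability $\xi<1$, by a uniformly chosen different $\tau$-mer. For large $\tau$, this is the same as resampling the input uniformly with probability $\xi'=\xi/(1-q^{-\tau})$. Lemma~\ref{lem:sym}(a) below gives $\delta_j(a,b)\geq1-\xi'-2q^{-j/2}$, so $\Delta\geq(1-\xi')\tau-5$. For every $q$, the gap is therefore $O(e^{-(1-\xi)\tau/6})$.
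\end{example}

\begin{example}[Asymmetric noise on the bases]
In Example~\ref{ex:product}, suppose that the matrix $w$ has rank $q$, and let $w'$ be a right inverse. Let $\Pi$ be the $q\times q$ matrix with all entries $1/q$. For small $x>0$, the matrix whose entries are $1/q$ plus those of $xw'(I-\Pi)$ is stochastic. Applying it after $w$ gives the symmetric channel $(1-x)\Pi+xI$. The receiver can do this to each output symbol, so the gap is exponentially small in $\tau$.
\end{example}

The proof of Theorem~\ref{thm:general} pays for the position of every sample that it uses. To avoid this cost, we let the bases already decoded locate the samples. A sample spends the information in its first coordinates on finding its position, and the rest on estimating new bases. We then pay only for incorrect guesses of positions. Alternating between alignment and estimation is a strategy known from trace reconstruction \cite{hppz}. The difficulty here is to make the cost of alignment independent of $\tau$.

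\subsection{Properties of Symmetric Channels}
For a word $u$ of length at most $\tau$, let $W(y|u)$ be the average of $W(y|s)$ over the $\tau$-mers $s$ that begin with $u$. We write $W(y)$ when $u$ is empty. Let $U$ be uniform on $\X^\tau$, let $Y\sim W(\cdot|U)$, and let
\[
\pi_j(a)=\frac{W(Y|U^{j-1}a)}{q\,W(Y|U^{j-1})}
\]
be the posterior distribution of $U_j$ given $(Y,U^{j-1})$. For a distribution $\pi$ on $\X$ and a non-zero $g\in\X$, put
\[
D(\pi)=\sum_a\pi(a)\ln(q\pi(a)),\qquad\eta_g(\pi)=1-\sum_a\sqrt{\pi(a)\pi(a+g)}.
\]
Part (b) of the next lemma is a comparison of a kind familiar from polarization over prime alphabets \cite{sasoglu}.

\begin{lemma}\label{lem:sym}
Let $W$ be symmetric and $g\neq0$.
\begin{enumerate}
\item[(a)] For all $j$ and $a$, we have $\delta_j(a,a+g)=1-\BC\big(W(\cdot|0^j),W(\cdot|0^{j-1}g)\big)=\E[\eta_g(\pi_j)]$.
\item[(b)] For all $\pi$, we have $\eta_g(\pi)\leq2D(\pi)$. If $q$ is prime, then also $\eta_g(\pi)\geq c_qD(\pi)$.
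\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $b=a+g$ and $(P,Q)\in\mathcal P_{ua}\times\mathcal P_{ub}$. Averaging this pair over the action of the words $0^jv$, $v\in\X^{\tau-j}$, gives $(W(\cdot|ua),W(\cdot|ub))$. The coefficient $\BC$ is invariant under the action and jointly concave, so the averaged pair maximizes it. Translation by $-(ua0^{\tau-j})$ gives the first equality. The second follows from
\[
\E\Big[\sum_a\sqrt{\pi_j(a)\pi_j(a+g)}\Big]=q^{-j}\sum_{u,a}\BC\big(W(\cdot|ua),W(\cdot|u(a+g))\big).
\]

(b) Let $\mathbf e$ be the constant unit vector with positive entries, and write $\sqrt\pi=\alpha\mathbf e+v$ with $v\perp\mathbf e$. Then $\|v\|^2=1-\alpha^2$ and $\eta_g(\pi)=\|v\|^2-\langle v,v(\cdot+g)\rangle\leq2\|v\|^2$. Jensen's inequality gives $D(\pi)\geq-2\ln\alpha\geq\|v\|^2$, which proves the first claim.

If $q$ is prime, the eigenvalues of the shift by $g$ on $\mathbf e^\perp$ are the non-trivial $q$th roots of unity. Hence $\eta_g(\pi)\geq(1-\cos(2\pi/q))\|v\|^2$. On the other hand,
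\[
D(\pi)\leq q\sum_a(\pi(a)-1/q)^2\leq4q\|\sqrt\pi-\mathbf e\|^2=8q(1-\alpha)\leq8q\|v\|^2.\qedhere
\]
\end{proof}

\subsection{A Stopping Rule for Locating Samples}
For $0\leq\ell\leq\tau$, define the likelihood ratio $L_\ell(y,s)=W(y|s^\ell)/W(y)$. Note that $L_0=1$ and $L_\ell\leq qL_{\ell-1}$. Given $M>1$ and numbers $f_1,\ldots,f_\tau\in[0,1]$, let
\[
\sigma(y,s)=\min\{\ell\in[\tau]:f_\ell L_\ell(y,s)\geq M\},
\]
with $\sigma(y,s)=\tau+1$ if there is no such $\ell$. For $\ell\leq\tau$, the event $\sigma(y,s)=\ell$ depends only on $(y,s^\ell)$. We abbreviate $L_\ell=L_\ell(Y,U)$ and $\sigma=\sigma(Y,U)$. We also put $\sigma'=\sigma(Y,U')$, where $U'$ is uniform and independent of $Y$.

We choose $f_\ell$ to be the probability of having stopped by time $\ell$. A sample that stops earlier than most of its neighbors has many candidate positions, and it must then meet a proportionally higher threshold. This choice is adapted from the self-consistent thresholds of the e-BH procedure in multiple testing \cite{wr}.

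\begin{lemma}\label{lem:stop}
For every $M>1$, the numbers $f_\ell$ can be chosen so that
\begin{enumerate}
\item[(a)] $\Pr[\sigma\leq\ell]=f_\ell$ for all $\ell\in[\tau]$;
\item[(b)] $\E\big[1/f_{\sigma'};\ \sigma'\leq\tau\big]\leq1/M$;
\item[(c)] $\sum_{j=1}^\tau\E\big[D(\pi_j)\ind\{j\leq\sigma\}\big]\leq\ln(eqM)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $f_0=0$, and suppose that $f_1,\ldots,f_{\ell-1}$ have been chosen. They determine the event $\{\sigma<\ell\}$. The function
\[
G_\ell(x)=\Pr[\sigma<\ell\text{ or }xL_\ell\geq M]
\]
is a non-decreasing map of $[0,1]$ to itself. Let $f_\ell=\sup\{x\in[0,1]:G_\ell(x)\geq x\}$. Monotonicity gives $G_\ell(f_\ell)\geq f_\ell$, and then $G_\ell(G_\ell(f_\ell))\geq G_\ell(f_\ell)$. So $G_\ell(f_\ell)=f_\ell$, which is (a). In particular, the $f_\ell$ are non-decreasing. By construction, $G_\ell(x)<x$ for $f_\ell<x\leq1$.

For (b), note that $L_\ell$ is the density of the law of $(Y,U^\ell)$ with respect to that of $(Y,U'^\ell)$. Stopping at $\ell$ requires $f_\ell>0$ and a likelihood ratio of at least $M/f_\ell$. Hence $\Pr[\sigma'=\ell]\leq(f_\ell/M)\Pr[\sigma=\ell]$. Divide by $f_\ell$ and sum over the $\ell$ with $f_\ell>0$.

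For (c), we first show that
\begin{equation}\label{eq:tail}
\Pr[xL_{\sigma-1}\geq M]\leq x\qquad\text{for }0<x\leq1.
\end{equation}
Let $\ell$ be the largest index in $\{0,\ldots,\tau\}$ with $f_\ell<x$. Suppose that $xL_{\sigma-1}\geq M$. Since $f_{\sigma-1}L_{\sigma-1}<M$, we have $f_{\sigma-1}<x$, and so $\sigma\leq\ell+1$. If $\ell=0$, this is impossible, because $xL_0<M$. If $\ell\geq1$, then either $\sigma<\ell$, or $\sigma\in\{\ell,\ell+1\}$ and $xL_\ell\geq M$. The probability in \eqref{eq:tail} is thus at most $G_\ell(x)<x$.

Integrating \eqref{eq:tail} gives $\E[\ln L_{\sigma-1}]\leq1+\ln M$, and hence $\E[\ln L_{\min\{\sigma,\tau\}}]\leq\ln(eqM)$. Finally,
\[
\ln L_{\min\{\sigma,\tau\}}=\sum_{j=1}^\tau\ind\{j\leq\sigma\}\ln(q\pi_j(U_j)).
\]
The event $\{j\leq\sigma\}$ is determined by $(Y,U^{j-1})$. Conditioning the $j$th term on this pair proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}
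We first reduce to bounded duplications. For an integer $\kappa\geq1$, let $\bY'$ consist of the first $\min\{K_p,\kappa\}$ outputs from each position $p$. It is the output of an NNC whose duplications are at most $\kappa$ and have mean at most $\mu$.

\begin{lemma}\label{lem:trunc}
We have $H(B^n\mid\bY)\leq H(B^n\mid\bY')+4\mu m\ln(e\kappa)/\kappa$.
\end{lemma}
\begin{proof}
It suffices to bound $H(\bY'\mid\bY)$. For each $t\in[\kappa m]$, record whether the $t$th retained sample exists and is immediately followed by a discarded one. These indicators and the numbers $(K_p-\kappa)^+$ determine $\bY'$ from $\bY$. Let $x=\Pr[K>\kappa]\leq\mu/\kappa$. By \eqref{eq:counts}, the indicators have entropy at most $(\mu m/\kappa)(1+\ln(1+\kappa^2))$. A positive integer random variable of mean $z$ has entropy at most $\ln(ez)$, so
\[
H\big((K-\kappa)^+\big)\leq x\ln(e/x)+x\ln(e\mu/x)\leq(2\mu/\kappa)\ln(e\kappa).
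\]
Adding these contributions proves the lemma.
\end{proof}

Until the final step, assume that $K\leq\kappa$, and fix $M$ and the rule of Lemma~\ref{lem:stop}. By symmetry, we may write $Y_t=S_{J_t}\cdot N_t$, where the $N_t$ are i.i.d.\ with law $W(\cdot|0^\tau)$ and are independent of $(B^n,K^m)$. Symmetry also gives $L_\ell(z\cdot y,s+z)=L_\ell(y,s)$. Therefore,
\begin{equation}\label{eq:invariance}
\sigma(Y_t,S_p)=\sigma(N_t,S_p-S_{J_t}).
\end{equation}
Conditionally on $K^m$, this has two consequences.
\begin{itemize}
\item The times $\sigma_t:=\sigma(Y_t,S_{J_t})=\sigma(N_t,0^\tau)$ are i.i.d.\ copies of $\sigma$.
\item For $p\neq J_t$, the time $\sigma(Y_t,S_p)$ has the law of $\sigma'$ and is independent of $(\sigma_{t'})_{t'\neq t}$. Indeed, $S_p-S_{J_t}$ is uniform on $\X^\tau$, because each of its coordinates involves a base that is absent from the earlier coordinates.
\end{itemize}

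We process the bases in rounds $i=1,\ldots,n$. The set of \emph{anchors} after round $i$ is
\[
\mathcal A_i=\{(t,J_t):\sigma_t\leq\tau,\ J_t+\sigma_t-1\leq i\},\qquad\mathcal A_0=\emptyset.
\]
Call two pairs $(t,p)$ and $(t',p')$ in $[T_m]\times[m]$ \emph{compatible} if
\begin{equation}\label{eq:compat}
(t-t')(p-p')\geq0\qquad\text{and}\qquad|t-t'|<\kappa(|p-p'|+1).
\end{equation}
A pair $(t,p)$ is \emph{proposed in round $i$} if $\sigma(Y_t,S_p)=i-p+1\leq\tau$ and the pair is compatible with every member of $\mathcal A_{i-1}$. The proposal is \emph{true} if $p=J_t$, and \emph{false} otherwise. Each pair is proposed at most once, and the proposals of round $i$ are determined by $(\bY,B^i,\mathcal A_{i-1})$. Any two pairs of the form $(t,J_t)$ are compatible. Hence the true proposals of round $i$ are exactly the members of $\mathcal A_i\setminus\mathcal A_{i-1}$.

\begin{lemma}\label{lem:false}
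The expected total number of false proposals is at most $5\kappa\mu m/M$.
\end{lemma}
\begin{proof}
Condition on $K^m$. Fix $t$ and $p\neq J_t$, and put
\[
d=J_t-p,\qquad r_p=\min\big\{(\lfloor|d|/\kappa\rfloor-1)^+,\ p-1\big\}.
\]
For $1\leq r\leq r_p$, let $t_r$ be the first sample at position $p-r$. We claim that $t_r\neq t$ and that $(t_r,p-r)$ is incompatible with $(t,p)$. If $d<0$, then $J_t<p-r<p$, so $t<t_r$, and the first condition in \eqref{eq:compat} fails. If $d>0$, then $t-t_r\geq d\geq\kappa(r+1)$, and the second condition fails.

Suppose that $\sigma(Y_t,S_p)=\ell\leq\tau$ and that $(t,p)$ is proposed. This happens in round $p+\ell-1$, so no pair $(t_r,p-r)$ belongs to $\mathcal A_{p+\ell-2}$. It follows that $\sigma_{t_r}>\ell$ for every $r\leq r_p$. By the two consequences of \eqref{eq:invariance} and Lemma~\ref{lem:stop}(a),
\[
\Pr[(t,p)\text{ is proposed}\mid K^m]\leq\E\big[(1-f_{\sigma'})^{r_p};\ \sigma'\leq\tau\big],
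\]
with the convention $0^0=1$. For every $f\in(0,1]$, bounding the summand by the sum of the two possible powers gives
\[
\sum_{p\neq J_t}(1-f)^{r_p}\leq2\kappa\Big(1+\frac1f\Big)+\frac1f\leq\frac{5\kappa}f.
\]
By Lemma~\ref{lem:stop}(b), sample $t$ is in at most $5\kappa/M$ false proposals on average. Since $\E[T_m]\leq\mu m$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:estimate}
For $\tau\leq i\leq m$, the base $B_i$ can be estimated from $(\bY,B^{i-1},\mathcal A_{i-1})$ with error probability at most $e^2q^3M^2e^{-\Delta}$.
\end{lemma}
\begin{proof}
Choose an $a\in\X$ that maximizes $\prod W(Y_t|B_p^{i-1}a)$, where the product is over the anchors $(t,p)\in\mathcal A_{i-1}$ with $p>i-\tau$. A sample $t$ at position $i-j+1$, with $j\in[\tau]$, takes part exactly when $\sigma_t<j$. Its likelihood ratio for $B_i+g$ against $B_i$ equals $W(N_t|0^{j-1}g)/W(N_t|0^j)$. Both its participation and this ratio depend only on $N_t$.

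Fix $g\neq0$, and apply Markov's inequality to the square root of the product of these ratios. Given $K^m$, the samples contribute independent factors. A sample at position $i-j+1$ contributes a factor of mean
\[
\E\Bigg[\ind\{\sigma\geq j\}+\ind\{\sigma<j\}\sqrt{\frac{\pi_j(U_j+g)}{\pi_j(U_j)}}\Bigg]=1-\E\big[\eta_g(\pi_j)\ind\{\sigma<j\}\big],
\]
where we conditioned on $(Y,U^{j-1})$. This mean is at most $1$, and every position has a sample. Moreover, Lemmas~\ref{lem:sym} and~\ref{lem:stop}(c) give
\[
\sum_{j=1}^\tau\E\big[\eta_g(\pi_j)\ind\{\sigma<j\}\big]\geq\Delta-2\sum_{j=1}^\tau\E\big[D(\pi_j)\ind\{j\leq\sigma\}\big]\geq\Delta-2\ln(eqM).
\]
So $B_i+g$ scores at least as well as $B_i$ with probability at most $(eqM)^2e^{-\Delta}$. A union bound over $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
First suppose that $K\leq\kappa$. List all proposals by round, and lexicographically within a round. At most $\kappa m$ of them are true. For $0\leq k\leq\kappa m$, let $V_k$ count the false proposals that are preceded by exactly $k$ true ones. The vector $V=(V_k)$ specifies which places in the list hold true proposals. By induction on $i$, the set $\mathcal A_i$ is therefore a function of $(\bY,V,B^i)$. Lemma~\ref{lem:false} and \eqref{eq:counts} give
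\[
H(V)\leq\frac{5\kappa\mu m}M\big(1+\ln(1+M)\big).
\]
Also, $H(B^n\mid\bY)\leq H(V)+\sum_iH(B_i\mid\bY,V,B^{i-1})$. Lemma~\ref{lem:estimate} and \eqref{eq:fano} bound all but at most $2\tau$ terms of this sum.

Now let $K$ be arbitrary, and put $x=e^2q^3M^2e^{-\Delta}$. If $x\leq1$, then Lemma~\ref{lem:trunc} and \eqref{eq:gap} yield
\[
\big(1-C(\Wnn)\big)\ln q\leq\frac{4\mu\ln(e\kappa)}\kappa+\frac{5\kappa\mu}M\big(1+\ln(1+M)\big)+x\ln\frac{eq}x.
\]
Take $\kappa=\lceil e^{\Delta/5}\rceil$ and $M=e^{2\Delta/5}$. If $\Delta\geq5\ln(e^2q^3)$, then $x\leq1$, and each term is $O(\Delta e^{-\Delta/5})$ with a constant depending only on $q$ and $\mu$. Smaller values of $\Delta$ are covered by enlarging $A$. This proves the first claim.

If $q$ is prime, Lemma~\ref{lem:sym} and the chain rule give $\Delta\geq c_q\sum_j\E[D(\pi_j)]=c_qI(U;Y)$. By symmetry and concavity, the uniform input achieves the capacity of $W$. Hence $I(U;Y)=C(W)\ln q$.
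\end{proof}

\section{The Order of the Gap for Erasure Noise}\label{sec:erasure}
Let $\Wec$ be the NNC with $W=\mathrm{EC}(\epsilon)$. We call a position \emph{lost} if all of its samples are erased. Positions are lost independently, with probability
\[
\beta=\E[\epsilon^K]\leq\epsilon.
\]

\begin{theorem}\label{thm:erasure}
Fix $q$, $P_K$, and $\epsilon\in(0,1)$. If $K$ is constant, then $1-C(\Wec)=\beta^\tau$. Otherwise, as $\tau\to\infty$,
\[
1-C(\Wec)=\begin{cases}
\Theta(\beta^\tau),&\beta>1/q,\\
\Theta(\tau q^{-\tau}),&\beta=1/q,\\
\Theta(q^{-\tau}),&\beta<1/q.
\end{cases}
\]
\end{theorem}

In all three cases, the stated order is that of $\Gamma_\tau:=\sum_{d=0}^\tau\beta^dq^{d-\tau}$. The $d$th term corresponds to a burst of about $d$ lost positions, across which the overlap of the two surviving $\tau$-mers is periodic. The receiver may then be unable to tell how far the strand has moved.

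\subsection{Achievability}
Call a base \emph{covered} if it lies in the $\tau$-mer of a position that is not lost. The expected number of uncovered bases is between $n\beta^\tau$ and $m\beta^\tau+2\tau$.

\begin{proposition}\label{prop:ach}
We have $1-C(\Wec)=O(\Gamma_\tau)$. If $K$ is constant, then $1-C(\Wec)\leq\beta^\tau$.
\end{proposition}
\begin{proof}
Let $t_1<t_2<\cdots$ be the unerased samples, and let $D_k=J_{t_{k+1}}-J_{t_k}$. The output, the position $J_{t_1}$, and the vector $\mathbf D=(D_k)$ determine all covered bases. Thus,
\begin{equation}\label{eq:split}
H(B^n\mid\bY)\leq\ln m+H(\mathbf D\mid\bY)+(m\beta^\tau+2\tau)\ln q.
\end{equation}
If $K$ is constant, then $\bY$ determines $\mathbf D$, and the second claim follows.

For $d\geq0$, write $\bar d=\min\{d,\tau\}$. The pair $(S_p,S_{p+d})$ is uniform on a set $\mathcal E_d$ of size $q^{\tau+\bar d}$. For $d<d'$, we have
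\begin{equation}\label{eq:intersect}
|\mathcal E_d\cap\mathcal E_{d'}|=q^{\bar d+\bar d'}.
\end{equation}
If $d'\geq\tau$, this holds because $\mathcal E_{d'}$ contains all pairs. If $d'<\tau$, a pair in $\mathcal E_d$ lies in $\mathcal E_{d'}$ exactly when its overlap of length $\tau-d$ has period $d'-d$. There are then $q^{d'-d}$ choices for the overlap and $q^{2d}$ for the other symbols.

Put $a_d=\beta^d/|\mathcal E_d|$, and let $Q(d|s,s')$ be the distribution on $d\geq0$ proportional to $a_d\ind\{(s,s')\in\mathcal E_d\}$. Then $H(\mathbf D\mid\bY)\leq-\E\sum_k\ln Q(D_k|Y_{t_k},Y_{t_{k+1}})$. The expected number of $k$ with $D_k=d$ is at most $\mu m$ for $d=0$, and at most $m\beta^{d-1}$ for $d\geq1$. In both cases it is at most $\mu m\beta^{d-1}$. The duplications and erasures are independent of the bases. Using $\ln(1+\sum x_i)\leq\sum\ln(1+x_i)$, we get
\begin{align*}
\frac{H(\mathbf D\mid\bY)}m&\leq\frac\mu\beta\sum_da_d\sum_{(s,s')\in\mathcal E_d}\ln\Big(1+\sum_{d'\neq d}\frac{a_{d'}}{a_d}\ind\{(s,s')\in\mathcal E_{d'}\}\Big)\\
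&\leq\frac\mu\beta\sum_{d<d'}|\mathcal E_d\cap\mathcal E_{d'}|\Big[a_d\ln\Big(1+\frac{a_{d'}}{a_d}\Big)+a_{d'}\ln\Big(1+\frac{a_d}{a_{d'}}\Big)\Big].
\end{align*}
Since $a_d/a_{d'}\leq(q/\beta)^{d'-d}$, the bracket is at most $a_{d'}(2+(d'-d)\ln(q/\beta))$. By \eqref{eq:intersect}, we have $|\mathcal E_d\cap\mathcal E_{d'}|\,a_{d'}=\beta^{d'}q^{\bar d-\tau}$. Therefore,
\[
\frac{H(\mathbf D\mid\bY)}m\leq\frac\mu\beta\Big(\sum_{d\geq0}\beta^dq^{\bar d-\tau}\Big)\sum_{k\geq1}\beta^k\Big(2+k\ln\frac q\beta\Big).
\]
The first sum is at most $\Gamma_\tau/(1-\beta)$, and the second is a finite constant. Since $\beta^\tau\leq\Gamma_\tau$, the first claim follows from \eqref{eq:split} and \eqref{eq:gap}.
\end{proof}

\subsection{A Converse Via Exchanges of Runs}\label{sec:exchange}
In this subsection, $W$ may be any deterministic map followed by an erasure with probability $\epsilon\in[0,1)$. The \emph{mark} of position $p$ consists of $K_p$ and the erasure pattern of its samples. Fix $h\in[\tau]$, and attach the mark of position $p$ to base $p+h-1$. Give the remaining bases independent dummy marks of the same law. The output is then a function of the marked base sequence. With uniform input, we regard this sequence as the beginning of an infinite i.i.d.\ sequence.

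Fix an integer $\lambda\geq1$. Starting after the run that contains $B_\tau$, cut the infinite sequence into \emph{pieces} of $\lambda$ runs each. The \emph{shape} of a piece consists of its run lengths and marks, without the symbols of its runs. The shapes are i.i.d., and a run has length $r$ with probability $(q-1)q^{-r}$. An \emph{exchange} is a bijection $\varphi:\mathcal T_0\to\mathcal T_1$ between disjoint sets of shapes, with two properties:
\begin{enumerate}
\item[(E1)] It adds the same positive number of bases to every shape, and it multiplies the product of the probabilities of the marks by the same positive constant.
\item[(E2)] Suppose that a piece with shape in $\mathcal T_0$ has at least $\tau$ bases on each side, in a finite marked sequence of any length. Then applying $\varphi$ to it, while keeping the symbols of its runs, does not change the output.
\end{enumerate}

\begin{lemma}\label{lem:exchange}
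Suppose that an exchange exists, and let $\gamma=\min\{\Pr[\mathcal T_0],\Pr[\mathcal T_1]\}$. For every $0<\alpha<1-1/q$,
\[
\big(1-C(\Wnn)\big)\ln q\geq\min\big\{\alpha\gamma/\lambda,\ 2(1-1/q-\alpha)^2\big\}.
\]
\end{lemma}
\begin{proof}
Let $P_c$ be the probability that the maximum likelihood estimate of $B^n$ is correct under uniform input. For \emph{any} input distribution, $I(B^n;\bY)$ is at most the largest divergence of a law $P(\cdot|b^n)$ from the distribution proportional to $\max_{b^n}P(\mathbf y|b^n)$. This gives the known bound by information of order infinity, or maximal leakage \cite{iwk}:
\begin{equation}\label{eq:leak}
I(B^n;\bY)\leq\ln\sum_{\mathbf y}\max_{b^n}P(\mathbf y|b^n)=n\ln q+\ln P_c.
\end{equation}

To bound $P_c$, let $\nu=\lfloor\alpha m/\lambda\rfloor$, and let $\mathcal G$ be the event that the first $\nu$ pieces end by base $m-1$. Equivalently, $B_i\neq B_{i+1}$ for at least $\nu\lambda+1$ indices $\tau\leq i\leq m-1$. These inequalities hold independently, each with probability $1-1/q$. By Hoeffding's inequality,
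\[
\Pr[\mathcal G^c]\leq\exp\big(-2(1-1/q-\alpha)^2m+o(m)\big).
\]

Let $\nu_0$ and $\nu_1$ count the shapes in $\mathcal T_0$ and $\mathcal T_1$ among the first $\nu$ pieces. Given a marked sequence of length $n$ in $\mathcal G$, apply $\varphi$ to some of these pieces and $\varphi^{-1}$ to equally many others. This partitions $\mathcal G$ into classes of size $\binom{\nu_0+\nu_1}{\nu_1}$. By (E1), the members of a class are equally likely and have distinct base sequences. By (E2), they have the same output. The estimate is therefore correct for at most one member of each class. Using the beta integral,
\[
P_c\leq\Pr[\mathcal G^c]+\E\Big[\binom{\nu_0+\nu_1}{\nu_1}^{-1}\Big]\leq\Pr[\mathcal G^c]+(\nu+1)\int_0^1\E\big[x^{\nu_0}(1-x)^{\nu_1}\big]\,dx.
\]
The integrand equals $(1-(1-x)\Pr[\mathcal T_0]-x\Pr[\mathcal T_1])^\nu\leq e^{-\gamma\nu}$. Substitute into \eqref{eq:leak} and let $m\to\infty$.
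\end{proof}

\subsection{Proof of Theorem~\ref{thm:erasure}}
\begin{proof}
Given the marks, the output depends only on the covered bases. So $I(B^n;\bY)\leq n(1-\beta^\tau)\ln q$ for every input, and
\begin{equation}\label{eq:cover}
1-C(\Wec)\geq\beta^\tau.
\end{equation}
With Proposition~\ref{prop:ach}, this settles the cases of constant $K$ and of $\beta>1/q$.

Now suppose that $\beta\leq1/q$ and that $k_1<k_2$ lie in the support of $P_K$. Take $\lambda=1$ and $h=\lceil\tau/2\rceil$. A run of length $r$ starting at base $x$ carries the marks of positions $x-h+1,\ldots,x+r-h$. Let its shape belong to $\mathcal T_0$ if
\begin{itemize}
\item $h\leq r\leq\tau-1-k_1$;
\item the $\tau-r-1$ positions strictly between $x+r-\tau$ and $x$ are lost, and the last $k_1$ of them have $k_2$ samples each;
\item position $x$ is not lost.
\end{itemize}
Since $r\geq h\geq\tau-h$, the run carries all of the marks just mentioned. Let $\varphi$ lengthen the run by $k_2-k_1$, and replace those last $k_1$ lost marks by $k_2$ lost marks with $k_1$ samples each. This map is injective and satisfies (E1). Its image $\mathcal T_1$ is disjoint from $\mathcal T_0$, because position $x$ is lost after the change.

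For (E2), note that the $\tau$-mers and marks at positions up to $x+r-\tau$ are unchanged. Those at positions $x$ and beyond reappear $k_2-k_1$ positions later. Between these two groups, the output consists of the same number of erasures before and after the change.

We have
\[
\Pr[\mathcal T_0]=\sum_{r=h}^{\tau-1-k_1}(q-1)q^{-r}\beta^{\tau-r-1-k_1}\big(P_K(k_2)\epsilon^{k_2}\big)^{k_1}(1-\beta),
\]
and $\Pr[\mathcal T_1]$ is the same expression with $q^{k_1-k_2}P_K(k_1)^{k_2}$ in place of $P_K(k_2)^{k_1}$. Thus $\gamma=c_*q^{-\tau}\sum_{d=0}^{\lfloor\tau/2\rfloor-1-k_1}(q\beta)^d$, where
\[
c_*=(q-1)(1-\beta)\,q^{1+k_1}\epsilon^{k_1k_2}\min\big\{P_K(k_2)^{k_1},\ q^{k_1-k_2}P_K(k_1)^{k_2}\big\}>0.
\]
Since $\gamma\to0$, we may take $\alpha$ arbitrarily close to $1-1/q$ in Lemma~\ref{lem:exchange}. This gives
\begin{equation}\label{eq:constant}
\big(1-C(\Wec)\big)\ln q\geq\Big(1-\frac1q-o(1)\Big)\,c_*\,q^{-\tau}\sum_{d=0}^{\lfloor\tau/2\rfloor-1-k_1}(q\beta)^d.
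\end{equation}
The right side has order $\tau q^{-\tau}$ if $\beta=1/q$, and order $q^{-\tau}$ if $\beta<1/q$. Both match Proposition~\ref{prop:ach}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:constant} shows that \eqref{eq:rw} does not hold for all parameters. We have $C_\tau^{\text{no-loop}}=\log_qz$, where $z>0$ solves $(q-1)\sum_{r=1}^\tau z^{-r}=1$. Then $z=q-(q-1)z^{-\tau}$, and so $(1-C_\tau^{\text{no-loop}})\ln q\sim(1-1/q)q^{-\tau}$. For $\epsilon<1/q$, the term $\tau\epsilon^\tau$ is negligible in comparison. So \eqref{eq:rw} would require $c_*/(1-q\beta)\leq1$. However, for $q=4$, $\epsilon=0.24$, $P_K(1)=0.8$, and $P_K(2)=0.2$, we get $\beta=0.20352$ and $c_*/(1-q\beta)>1.89$. The reason is that the argument in \cite{rw} fills in a short burst from the two $\tau$-mers at its ends. This needs the distance between their positions, which duplications can conceal even for no-loop inputs.
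\end{remark}

\section{Conclusion and Future Work}
We bounded the capacity gap of the NNC by the separation of its noise, for every memory length and every duplication law of finite mean. The worst-case gap decays polynomially in the separation for arbitrary DMCs, and exponentially for symmetric ones. For erasures, we found the order of the gap, which for non-constant $K$ changes at $\E[\epsilon^K]=1/q$.

Several questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:general} is needed, and we have not optimized the constant $1/6$ in Theorem~\ref{thm:sym}. Our bounds do not determine the long-memory limit when the separation stays bounded. It would also be useful to turn the alignment procedure of Section~\ref{sec:sym} into an efficient code.

\appendices
\section{Proof of Proposition~\ref{prop:tight}}
\begin{proof}
Let $R=\lceil\log_q\tau\rceil+1$, so that $\tau\leq q^{R-1}<q\tau$. Call a run \emph{long} if its length is at least $R$. The channel outputs $F(s)$, defined by the first of these rules that applies:
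\begin{enumerate}
\item if $s$ has at least two long runs, or a run longer than $R+1$, then $F(s)=s$;
\item if $s$ has a run of length $R+1$, then $F$ deletes one symbol of that run;
\item otherwise, $F$ deletes the first symbol of $s$.
\end{enumerate}

\emph{Separation.} We claim that two distinct words with the same image $y$ first differ at an index $j\leq R$. Such a $y$ has length $\tau-1$. Its preimages under the third rule have the form $ay$, with $a\in\X$, and differ from each other at index $1$. It has at most one preimage $\tilde y$ under the second rule, obtained by lengthening its unique long run. Let that run start at index $x$. The words $ay$ and $\tilde y$ agree beyond index $x$, while $\tilde y_i=y_i$ for $i\leq x$. If they first differ at $j$, then $j\leq x$ and $a=y_1=\cdots=y_{j-1}$. So $ay$ begins with $j$ equal symbols. Since the third rule applies to $ay$, we get $j\leq R$, as claimed.

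Consequently, for $j>R$, $u\in\X^{j-1}$, and $a\neq b$, the distributions in $\mathcal P_{ua}$ and $\mathcal P_{ub}$ have disjoint supports. Hence $\Delta\geq\tau-R\geq\tau-\log_q\tau-2$.

\emph{Capacity.} We apply Lemma~\ref{lem:exchange} with $\epsilon=0$, $h=\tau$, and $\lambda=3\tau$. Each mark is now a number of samples, attached to the last base of its $\tau$-mer. Let $\mathcal T_0$ consist of the shapes with exactly one long run, where this run is among the middle $\tau$ runs, has length $R$, and has mark $2$ on its last base. Let $\varphi$ lengthen this run by one, and replace that mark by two marks equal to $1$. The image $\mathcal T_1$ is disjoint from $\mathcal T_0$, and (E1) holds.

To check (E2), let $z$ be the last index of the long run in the original sequence $b$. Every window that meets this run lies within the piece, and so contains no other long run. Windows ending at or before $z$ are unchanged. For $i\geq z$, compare the old window ending at $i$ with the new window ending at $i+1$. If the new window does not contain the whole lengthened run, the two are equal. If it does, the third rule applies to the old window and the second to the new one, and both have image $b_{i-\tau+2}^i$. Thus two samples of the old window ending at $z$ are replaced by one sample from each of two windows with that same image. The output is unchanged.

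Finally,
\[
\Pr[\mathcal T_0]=\tau(q-1)q^{-R}(1-q^{1-R})^{3\tau-1}P_K(2),\qquad\Pr[\mathcal T_1]=\frac{P_K(1)^2}{q\,P_K(2)}\Pr[\mathcal T_0].
\]
Here $\tau q^{-R}>q^{-2}$, and $(1-q^{1-R})^{3\tau-1}\geq(1-1/\tau)^{3\tau}\geq1/64$ for $\tau\geq2$. So $\gamma$ is bounded below by a positive constant depending only on $q$ and $P_K$. Lemma~\ref{lem:exchange} with $\alpha=1/4$ gives $1-C(\Wnn)\geq c/\tau$.
\end{proof}

\end{document}
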